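# A Short Proof of the 0.8 Acceptance Bound for Extended Gamma Rejection Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Wichura and Drton gave normal and Gamma rejection samplers for the density proportional to $t^{\alpha-1}\exp(-t-2\gamma\sqrt t)$. Their main result is that for $\alpha\ge1/2$ a combination of these samplers has acceptance rate at least 0.8 for every $\gamma$, and close to 1 for small and for large $|\gamma|$. We give a short proof, with explicit switching points, based on one Riccati equation and one concavity property. Numerical work is confined to evaluating closed formulas at two values of $\gamma/\sqrt\alpha$. We also recover their result that the rate tends to 1 as $\alpha\downarrow0$, uniformly in $\gamma\ge0$.

**Keywords and phrases:** Extended Gamma distribution, modified half-normal distribution, rejection sampling, Riccati equation.

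## 1. Introduction

This paper is about the efficiency of rejection sampling from the extended Gamma density

$$f(t\mid\alpha,\gamma)\propto t^{\alpha-1}\exp(-t-2\gamma\sqrt t),\qquad t>0, \tag{1.1}$$

with parameters $\alpha>0$ and $\gamma\in\mathbb R$. After giving the background (Section 1.1), we recall the samplers of Liu, Wichura and Drton, henceforth LWD (Section 1.2), and state the theorem on their combination (Section 1.3).

### 1.1. Motivation

Densities of the form (1.1) with $\alpha\ge1/2$ occur as full conditionals for the alternative $t$-distribution of Finegold and Drton (2011). The value of $\gamma$ changes at every step of a Gibbs sampler, so one wants a guarantee that is uniform in the parameters.

LWD obtain the guarantee 0.8 by locating numerically, as $\alpha$ varies, the points where their acceptance curves cross. They support this with a separate analysis of each sampler and with asymptotic expansions. Sun, Kong and Pal (2023) study the law of $\sqrt t$ under the name modified half-normal and prove uniform efficiency of closely related samplers. To our knowledge, their bound of 0.8 for $\gamma<0$ is proved only when $\alpha\ge2$ in the present notation.

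Our proof covers all $\alpha\ge1/2$ and needs neither crossing points nor expansions. It draws on two known ideas. The first is that the logarithmic derivative of an optimized acceptance rate is the gap between a mean and a point of tangency. Power (2026) uses this for the von Mises–Fisher distribution, and Mount and Fatkullin (2026, Lemma C.1) use it for the sampler $\mathcal S_{\mathcal G}$ below when $2\alpha$ is an integer. The second is to bound such a mean, here a ratio of parabolic cylinder functions, through its Riccati equation, as in Segura (2012, 2021).

### 1.2. The rejection samplers

It helps to put all the samplers on one scale. Set

$$k:=2\alpha,\qquad \varepsilon:=1/k,\qquad c:=-\gamma/\sqrt\alpha,$$

so that $c=-C$ in the notation of LWD. The substitution $t=\alpha y^2$ turns (1.1) into the density $q/Z$, where

$$q(y):=y^{k-1}e^{k(cy-y^2/2)}\quad(y>0),\qquad Z:=\int_0^\infty q(y)\,dy .$$

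For $v\ge0$, let $x(v):=c/2+\sqrt{c^2/4+v}$ be the larger root of $x^2=cx+v$. Put $b:=x(1)$, $R:=\sqrt{c^2+4}$ and, if $\alpha\ge1/2$, $m:=x(1-\varepsilon)$. With primes denoting derivatives in $c$,

$$c=b-1/b,\qquad R=b+1/b,\qquad b'=b/R. \tag{1.2}$$

Thus $b$ increases from 0 to $\infty$ and equals 1 at $c=0$.

Let $\Psi$ be the digamma function. For $c<0$, define $r\in(0,\alpha)$ and $a>0$ by

$$r=\alpha(1+ca),\qquad \Psi(r)=\log(\alpha a^2). \tag{1.3}$$

Eliminating $a$ gives $\Psi(r)-2\log((\alpha-r)/\gamma)=0$. The left side has positive derivative in $r$ and runs from $-\infty$ to $\infty$, so the solution is unique and smooth in $c$.

Write $\Gamma(r,\delta)$ for the Gamma law with shape $r$ and rate $\delta$, and put $u(w):=we^{1-w}$. Each sampler in the table draws $Y$, rejects it if $Y\le0$, and otherwise accepts it with the stated probability. The output is $\alpha Y^2$.

| Sampler | Range | Instrumental law | Probability of accepting $y$ | $y_0$ |
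|---|---|---|---|---|
| $\mathcal S_{\mathcal G}$ | all $c$ | $Y\sim\Gamma(k,k/b)$ | $e^{-k(y-b)^2/2}$ | $b$ |
| $\mathcal S_{0+}$ | $c<0$ | $\alpha Y^2\sim\Gamma(r,1)$ | $u(y/a)^{k-2r}$ | $a$ |
| $\mathcal S_{0-}$ | $c\ge0$ | $\alpha Y^2\sim\Gamma(\alpha,b^{-2})$ | $e^{-kc(y-b)^2/(2b)}$ | $b$ |
| $\mathcal S_{\mathcal N}$ | $c>0$, $\alpha\ge1/2$ | $Y\sim\mathcal N(m,1/k)$ | $u(y/m)^{k-1}$ | $m$ |

These are the samplers that LWD define in their Sections 2 and 3 and combine in their Section 4. We denote their acceptance rates by $A_{\mathcal G}$, $A_{0+}$, $A_{0-}$ and $A_{\mathcal N}$.

### 1.3. An explicit combination

For $\alpha\ge1/2$, define $c_*>0$ by

$$c_*^2:=\max(0.545,\ 0.37+0.35\,\varepsilon). \tag{1.4}$$

The *combined sampler* uses $\mathcal S_{\mathcal G}$ for $c\le-7/12$, $\mathcal S_{0+}$ for $-7/12<c<0$, $\mathcal S_{0-}$ for $0\le c<c_*$, and $\mathcal S_{\mathcal N}$ for $c\ge c_*$.

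**Theorem 1.1.** *(i) For $\alpha\ge1/2$, the combined sampler has acceptance rate at least $0.8$ for all $\gamma\in\mathbb R$.*

*(ii) Its rate tends to 1 as $c\to0$ and as $|c|\to\infty$, uniformly in $\alpha\ge1/2$. More precisely, for such $\alpha$,*

$$A_{\mathcal G}\ge(1+b^2)^{-1/2}\qquad(c\le0), \tag{1.5}$$

$$A_{0+}\ge\sqrt2\,b^{7/6}(1+b^2)^{-1/2}\qquad(c<0), \tag{1.6}$$

$$A_{0-}\ge b^{-1/4}e^{(1-b^2)/8}\qquad(c\ge0), \tag{1.7}$$

$$A_{\mathcal N}\ge1-\max\{1/(2b^2),\,3/c^4\}\qquad(c>0). \tag{1.8}$$

*(iii) For all $\alpha>0$ and $\gamma\ge0$,*

$$A_{\mathcal G}\ge\frac{\Gamma(1+\alpha)}{\Gamma(1+2\alpha)}\Big(\frac{4\alpha}{e}\Big)^{\alpha}.$$

*In particular, $A_{\mathcal G}\to1$ as $\alpha\downarrow0$, uniformly in $\gamma\ge0$.*

The optimal combination of LWD selects the sampler with the largest rate, so it inherits these bounds.

### 1.4. Outline of the paper

Section 2 checks that the samplers are correct and introduces the function $\Delta$ that controls their rates. Section 3 proves parts (ii) and (iii) of the theorem, and Section 4 proves part (i).

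No result of LWD is assumed. The only special-function formula we quote is Binet's (Whittaker and Watson, 1927, §12.32): for $r>0$,

$$s(r):=\log\frac{\Gamma(r)}{\sqrt{2\pi/r}\,(r/e)^r}=2\int_0^\infty\frac{\arctan(z/r)}{e^{2\pi z}-1}\,dz. \tag{1.9}$$

Differentiating it and using $\int_0^\infty z(e^{2\pi z}-1)^{-1}dz=1/24$ gives the familiar bounds

$$0<\log r-\Psi(r)\le\frac1{2r}+\frac1{12r^2}. \tag{1.10}$$

## 2. Differentiating the acceptance rates

Let $\mu$ be the mean of the density $q/Z$, and put $\Delta:=k(b-\mu)$.

**Lemma 2.1.** *Each sampler in the table produces draws from (1.1). If $g$ is its instrumental density for $Y$, then its acceptance rate is*

$$A=Z\,g(y_0)/q(y_0). \tag{2.1}$$

*The shape $r$ in $\mathcal S_{0+}$ maximizes the acceptance rate among all shapes. Moreover, on the respective ranges of $c$,*

$$(\log A_{\mathcal G})'=-\Delta,\qquad(\log A_{0-})'=-\Delta,\qquad(\log A_{0+})'=k(b-a)-\Delta. \tag{2.2}$$

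*Proof.* By (1.2), (1.3) and $k(m-c)=(k-1)/m$, each probability in the table is proportional to $q(y)/g(y)$. It attains its maximum value 1 at $y_0$. This proves correctness and (2.1).

Each of the three Gamma instruments has one parameter that varies with $c$: the rate for $\mathcal S_{\mathcal G}$ and $\mathcal S_{0-}$, and the shape for $\mathcal S_{0+}$. That parameter is the maximum likelihood estimate from the single observation $Y=y_0$. Indeed, the log-likelihoods are concave, and the likelihood equations read $E_gY=b$, $E_gY^2=b^2$ and $\Psi(r)=\log(\alpha a^2)$. Any other parameter value therefore gives a density $\tilde g$ with

$$\sup q/\tilde g\ge q(y_0)/\tilde g(y_0)\ge q(y_0)/g(y_0),$$

which proves optimality.

It also follows that $g(y_0)/q(y_0)$ is stationary both in $y_0$ and in the parameter of $g$. In differentiating (2.1), only the explicit dependence of $q$ and $Z$ on $c$ contributes. Hence $(\log A)'=k\mu-ky_0$, which is (2.2). □

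**Lemma 2.2.** *For all $\alpha>0$ and $c\in\mathbb R$, one has $0<\Delta\le b/4$ and*

$$\varepsilon(\Delta'-\Delta^2)+R\Delta=b/R. \tag{2.3}$$

*Proof.* Let $Y$ have density $q/Z$. We have

$$\frac{d}{dy}\big(yq(y)\big)=k(1+cy-y^2)\,q(y)=k(b-y)(y+1/b)\,q(y). \tag{2.4}$$

Dividing by $y+1/b$ and integrating by parts gives

$$\Delta=E\,\frac{Y}{(Y+1/b)^2}.$$

This lies in $(0,b/4]$ because $(Y+1/b)^2\ge4Y/b$.

Integrating (2.4) itself gives $EY^2=1+c\mu$. Therefore

$$\mu'=k\operatorname{Var}Y=k(b-\mu)(\mu+1/b)=\Delta(R-\varepsilon\Delta).$$

Now (2.3) follows from $\varepsilon\Delta'=b/R-\mu'$. □

Write $\Delta_1$ for the function $\Delta$ in the case $k=1$, that is, $\alpha=1/2$.

**Lemma 2.3.** *Let $\alpha\ge1/2$.*

*(i) For $c\le0$, $\ \Delta\le b/R^2$.*

*(ii) For all $c$, $\ \Delta\ge b/R^2-1/(8R)$.*

*(iii) For all $c$, $\ \Delta\le\Delta_1+(1-\varepsilon)/(8\sqrt2)$.*

*Proof.* Let $U\le b/4$ be a smooth function of $c$ with $U(-\infty)=0$, and let

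$$D:=\varepsilon(U'-U^2)+RU-b/R$$

be its residual in (2.3). Then $W:=\Delta-U$ satisfies $W(-\infty)=0$ and

$$\varepsilon W'+pW=-D,\qquad p:=R-\varepsilon(\Delta+U)\ge b/2+1/b\ge\sqrt2 .$$

Suppose $D\ge-\lambda$ on $(-\infty,c_0]$, where $\lambda\ge0$. There $W'<0$ whenever $W>\lambda/\sqrt2$. A value of $W$ above $\lambda/\sqrt2$ could then only grow as $c$ decreases, contradicting $W(-\infty)=0$. So $\Delta\le U+\lambda/\sqrt2$ on $(-\infty,c_0]$. The same argument applied to $-W$ shows that $\Delta\ge U$ if $D\le0$ everywhere.

Take $U=b/R^2-\eta/R$ with a constant $\eta\ge0$, so that $D=\varepsilon(U'-U^2)-\eta$. Since $(RU)'=(b/R)'=2/R^3$ and $R'=c/R$,

$$U'-U^2=\frac2{R^4}-\frac{cU}{R^2}-U^2\le\frac{2+c^2/4}{(c^2+4)^2}\le\frac18 .$$

(i) For $\eta=0$ we get $U'-U^2=(3-2b^2)/R^4$. Hence $D\ge0$ for $c\le0$.

(ii) For $\eta=1/8$ we get $D\le0$ everywhere.

(iii) Take $U=\Delta_1$ instead. By (2.3) and part (ii), both for $k=1$,

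$$D=-(1-\varepsilon)(b/R-R\Delta_1)\ge-(1-\varepsilon)/8. \qquad\square$$

## 3. Analysis of the acceptance rates

In this section $\alpha\ge1/2$ unless stated otherwise. By (1.2), the functions $1/R$, $b/R^2$ and $b/4$ of $c$ have the antiderivatives

$$\log b,\qquad\tfrac12\log(1+b^2),\qquad\tfrac18b^2+\tfrac14\log b. \tag{3.1}$$

### 3.1. Gamma sampler on the square-root scale

*Proof of (1.5) and of Theorem 1.1(iii).* The instrumental law has mean $b$ and variance $b^2/k$. So $e^{-z}\ge1-z$ gives $A_{\mathcal G}\ge1-b^2/2$, and $A_{\mathcal G}\to1$ as $c\to-\infty$. By (2.2) and Lemma 2.3(i), for $c\le0$,

$$-\log A_{\mathcal G}=\int_{-\infty}^c\Delta\le\tfrac12\log(1+b^2).$$

Now let $\alpha>0$ be arbitrary. Since $\Delta>0$, the rate $A_{\mathcal G}$ decreases in $c$. At $c=0$ we have $b=1$, $Z=\Gamma(\alpha)/(2\alpha^\alpha)$, $g(1)=(k/e)^k/\Gamma(k)$ and $q(1)=e^{-\alpha}$. Substituting in (2.1) gives the bound in part (iii). □

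### 3.2. Gamma samplers on the original scale

*Proof of (1.7).* At $c=0$ the sampler $\mathcal S_{0-}$ accepts every draw, so

$$-\log A_{0-}=\int_0^c\Delta. \tag{3.2}$$

Apply $\Delta\le b/4$ and (3.1). □

*Proof of (1.6).* We first bound the term $k(b-a)$ in (2.2). Put $w:=\sqrt{r/\alpha}$ and $v:=1/(4r)$. By (1.3) and (1.10),

$$w^2=1+ca,\qquad a=we^{-z}\quad\text{with}\quad 0<z\le v+2v^2/3 .$$

Thus $a^2<1+ca$, so $a<b$. Since $c<0$, this gives $b^2=1+cb<w^2$. From $w^2-a^2=(b-a)(a+1/b)$ we obtain

$$(b-a)R=w^2-a^2+(b-a)^2\le w^2-a^2+(w-a)^2=2w^2(1-e^{-z}).$$

The inequality $1-e^{-z}\le z/(1+z/2)$, which is equivalent to $\tanh(z/2)\le z/2$, now yields

$$k(b-a)R\le\frac{1-e^{-z}}{v}\le1+\frac{v/6-v^2/3}{1+v/2+v^2/3}\le1+\frac1{48}.$$

As $1+1/48+1/8<7/6$, Lemma 2.3(ii) and (2.2) give

$$(\log A_{0+})'\le\frac7{6R}-\frac b{R^2}. \tag{3.3}$$

The shape $\alpha$ in place of $r$ would give the acceptance rate $Z(c)/Z(0)$. By optimality of $r$, therefore, $A_{0+}\to1$ as $c\uparrow0$. Integrating (3.3) from $c$ to 0 with (3.1) proves (1.6). □

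### 3.3. Normal sampler on the square-root scale

Let $c>0$, $n:=k-1$ and $M:=m\sqrt k$, and let $N$ be standard normal. The last row of the table says that

$$A_{\mathcal N}=E\big[u(1+N/M)^n;\ N>-M\big], \tag{3.4}$$

a representation also used by LWD. The function $u$ increases on $(0,1]$ and decreases on $[1,\infty)$. Hence $A_{\mathcal N}$ increases with $M$, and so with $c$.

*Proof of (1.8).* For $p\ge0$ and $0\le z<1$,

$$(1-z)^p\ge1-pz-z^2 .$$

For $p\ge1$ this follows from Bernoulli's inequality. For $p<1$, multiply $(1-z)^{p-1}\ge1+(1-p)z$ by $1-z$. Note also that $1-pz-z^2\le0$ when $z\ge1$.

In (3.4), discard the event $N\ge M$ and pair $N$ with $-N$. Since $u(1+z)u(1-z)=1-z^2$, the arithmetic–geometric mean inequality gives

$$A_{\mathcal N}\ge E\big[(1-N^2/M^2)^{n/2};\ |N|<M\big]\ge1-\frac n{2M^2}-\frac3{M^4}.$$

The function $x(v)^2=cx(v)+v$ is concave in $v$, so $m^2\ge(1-\varepsilon)b^2+\varepsilon c^2$. That is, $M^2\ge nb^2+c^2$. Consequently

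$$1-A_{\mathcal N}\le\frac{n/2+3/c^2}{nb^2+c^2}\le\max\Big\{\frac1{2b^2},\frac3{c^4}\Big\}. \qquad\square$$

The bounds (1.5)–(1.8) depend on $c$ alone and tend to 1 as $c\to-\infty$, $c\uparrow0$, $c\downarrow0$ and $c\to\infty$, respectively. Since $0.7<c_*<0.9$, this proves Theorem 1.1(ii).

## 4. Combining the samplers

We now prove Theorem 1.1(i). Throughout, $\alpha\ge1/2$.

### 4.1. The case $\gamma>0$

The switching point $c=-7/12$ corresponds to $b=3/4$. For $b\le3/4$, (1.5) gives $A_{\mathcal G}\ge4/5$. The right side of (1.6) increases with $b$, so for $3/4<b<1$,

$$A_{0+}\ge\tfrac45\sqrt2\,(3/4)^{7/6}>\tfrac45,$$

because $(3/4)^7>1/8$.

### 4.2. The case $\gamma\le0$

By (3.2) and (3.4), $A_{0-}$ decreases and $A_{\mathcal N}$ increases in $c$. It is enough to show that $A_{\mathcal N}\ge A_{0-}\ge0.8$ at $c=c_*$. The next two lemmas do this.

The point $c_*$ lies between $c_1:=\sqrt{0.545}$ and $c_2:=\sqrt{0.72}$. To six decimals, $b=1.435071$ at $c_1$ and $b=1.510542$ at $c_2$, while $m=1.166773$ at $c_1$ when $\varepsilon=1/2$.

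**Lemma 4.1.** *At $c=c_*$ one has $A_{\mathcal N}\ge A_{0-}$.*

*Proof.* For $c>0$ and $v\ge0$, put

$$F(v):=\max_{y>0}\,(v\log y+cy-y^2/2)=v\log x(v)+x(v)^2/2-v .$$

Then $dF/dv=\log x(v)$, $q(m)=e^{kF(1-\varepsilon)}$ and $bq(b)=e^{kF(1)}$. For $\mathcal S_{\mathcal N}$ we have $g(m)=\sqrt{k/(2\pi)}$. For $\mathcal S_{0-}$ we have $bg(b)=2(\alpha/e)^\alpha/\Gamma(\alpha)=\sqrt{k/\pi}\,e^{-s(\alpha)}$. By (2.1),

$$H:=\log\frac{A_{\mathcal N}}{A_{0-}}=s(\alpha)-\tfrac12\log2+k\big(F(1)-F(1-\varepsilon)\big). \tag{4.1}$$

Equivalently,

$$H=s\Big(\frac1{2\varepsilon}\Big)-\frac{\log2}2+\int_0^1\log\Big(\sqrt{c^2/4}+\sqrt{c^2/4+1-\varepsilon\sigma}\Big)\,d\sigma .$$

This shows that $H$ is a *jointly concave function of* $(\varepsilon,c^2)$. The first term is concave by (1.9), because $\arctan$ is concave on $[0,\infty)$. The integrand is the logarithm of a sum of square roots of affine functions, and so is concave too. Moreover, $H$ extends continuously to $\varepsilon=0$.

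By (1.4), the point $(\varepsilon,c_*^2)$ lies on the polygonal line with vertices $(0,c_1^2)$, $(1/2,c_1^2)$ and $(1,c_2^2)$. At these vertices,

$$\begin{aligned}
H(0,c_1^2)&=\log(b/\sqrt2)=0.0146\ldots,\\
H(1/2,c_1^2)&=\log\frac{b^2}{2\sqrt\pi\,m}+b^2-m^2=0.00074\ldots,\\
H(1,c_2^2)&=\log(b/2)+(1-b^{-2})/2=0.00019\ldots .
\end{aligned}$$

All three values are positive, so $H>0$ on the whole line. □

**Lemma 4.2.** *At $c=c_*$ one has $-\log A_{0-}<0.223<\log(5/4)$.*

*Proof.* If $\varepsilon\le1/2$, then $c_*=c_1$, and (1.7) gives

$$-\log A_{0-}\le(b^2-1+2\log b)/8=0.2227\ldots .$$

Suppose $1/2\le\varepsilon\le1$. By (3.2) and Lemma 2.3(iii),

$$-\log A_{0-}\le L(c_*)+\frac{(1-\varepsilon)c_*}{8\sqrt2},\qquad L(c):=\int_0^c\Delta_1. \tag{4.2}$$

Here $L$ is $-\log A_{0-}$ for $k=1$. In that case (3.4) reads $A_{\mathcal N}=\Phi(c)$, with $\Phi$ the standard normal distribution function. So (4.1) gives

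$$L(c)=\log(b/2)+(1-b^{-2})/2-\log\Phi(c).$$

From $\Phi(c_1)=0.76981\ldots$ and $\Phi(c_2)=0.80192\ldots$ we get $L(c_1)=0.1868\ldots$ and $L(c_2)=0.2209\ldots$.

The function $L$ is convex on $[0,c_2]$. Indeed, (2.3) and $\Delta_1\le b/4<R/2$ give

$$\Delta_1'=\frac bR-\Delta_1(R-\Delta_1)\ge\frac{b^2}{1+b^2}-\frac14-\frac{3b^2}{16}.$$

The right side is concave in $b^2$ and positive at $b^2=1$ and $b^2=7/3$, and $b^2$ lies between these values.

Put $d:=c_2-c_*$, so that $0\le d\le c_2-c_1<0.111$. The inequality $L(c_2-d)\le0.221-0.3d$ holds at both ends of this range, hence throughout it by convexity. By (1.4), $1-\varepsilon=d(2c_2-d)/0.35$, so

$$\frac{(1-\varepsilon)c_*}{8\sqrt2}=\frac{d\,\big(1.44-(3c_2-d)d\big)}{2.8\sqrt2}\le0.364d-0.6d^2 .$$

The right side of (4.2) is therefore at most

$$0.221+0.064d-0.6d^2\le0.221+0.064^2/2.4<0.223. \qquad\square$$

This completes the proof of Theorem 1.1.

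**Remark 4.1.** Some arithmetic is to be expected, because the constant 0.8 is nearly sharp. At $\alpha=1/2$ and $c=c_2$ we found $A_{0-}<A_{\mathcal N}=\Phi(c_2)<0.802$. By (2.2), the ratio $A_{\mathcal G}/A_{0-}$ is constant for $c\ge0$, and its value at $c=0$ is at most 1. So no choice among these samplers guarantees a rate of 0.802.

**Remark 4.2.** The bounds in Theorem 1.1(ii) give a rate of at least 0.95 for $|c|\ge3$, as reported by LWD. They also give 0.95 for $|c|\le0.14$ and 0.93 for $|c|\le0.2$. LWD quote 0.95 on the last range too, but that figure must be read as rounded, since their limit (5.29) equals $0.9489\ldots$ at $C=0.2$.

## 5. Conclusion

The three Gamma acceptance rates are governed by the single function $\Delta$. For $\alpha\ge1/2$, its Riccati equation gives bounds free of $\alpha$, which settle the case $\gamma>0$, together with a comparison to the explicit case $\alpha=1/2$. The concavity of $\log(A_{\mathcal N}/A_{0-})$ then passes the bound 0.8 on to the normal sampler. Like the result of LWD, the theorem gives no guarantee when $\alpha<1/2$ and $\gamma<0$.

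## References

Finegold, M. and Drton, M. (2011). Robust graphical modeling of gene networks using classical and alternative $t$-distributions. *Ann. Appl. Stat.* **5** 1057–1080.

Liu, Y., Wichura, M. J. and Drton, M. Rejection sampling for an extended Gamma distribution. Manuscript, Department of Statistics, The University of Chicago.

Mount, C. and Fatkullin, I. (2026). Exact bridges for sticky reflected Brownian motion. arXiv:2611.38979.

Power, S. (2026). Uniform efficiency of the Ulrich–Wood sampler for the von Mises–Fisher distribution. arXiv:2609.27884.

Segura, J. (2012). On bounds for solutions of monotonic first order difference-differential systems. *J. Inequal. Appl.* arXiv:1110.0870.

Segura, J. (2021). Uniform (very) sharp bounds for ratios of parabolic cylinder functions. *Stud. Appl. Math.* arXiv:2010.11118.

Sun, J., Kong, M. and Pal, S. (2023). The Modified-Half-Normal distribution: Properties and an efficient sampling scheme. *Comm. Statist. Theory Methods* **52** 1591–1613.

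Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, fourth ed. Cambridge University Press, Cambridge.
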